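# A Three-Quarters Law for Energy-Constrained Spatial Queueing Systems with Fixed Replenishment Times

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mobile chargers, inspection drones and cleaning robots serve requests that differ both in location and in energy use. We study how much capacity such a fleet needs beyond its workload. Requests arrive in a square at Poisson rate $\lambda$, with energy size independent of location, and are lost unless dispatched at once. Travel takes time but no energy, and restoring a battery takes a fixed time. The *excess* of a design is its fleet size, plus a sufficiently large penalty on lost demand, minus the unavoidable workload.

For every law of locations and sizes, we construct a design with excess $O(\lambda^{3/4})$. When locations have a bounded density and sizes have a density, we give a necessary and sufficient condition for this order to be optimal among all non-anticipating policies. The condition holds for all large enough batteries if the size density is bounded below on some interval. The exponent then exceeds the $2/3$ known for fleets without batteries. Under this condition and uniform demand, order $\sqrt\lambda/\log^2\lambda$ disjoint equal zones preserve the optimal order, and more than order $\sqrt\lambda$ do not. Finally, suppose that sizes fill an interval away from zero with density bounded below, and that batteries are large enough. Then every size-blind preference-list rule has excess of order $\lambda$, whatever the zoning and recharging rule.

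## 1. Introduction

Battery-powered vehicles now bring charging, inspection and cleaning services to the customer. Their operator must decide how many units to buy, how to divide the city among them, and which unit to send to each request. A nearby unit may hold too little energy. It may also hold slightly too much, so that the job leaves it with a remainder that nobody can use.

Lin, Hua, Qi and Wang (2026) model these systems by adding battery levels and heterogeneous energy requests to the hypercube queue. They fix a preference-list dispatch rule and a recharge threshold, approximate the steady state, and optimize stations and zones. Their experiments indicate that energy and space should be planned together. Three questions remain. How much capacity does the best possible design need? How many zones can it have? Can preference lists come close to it?

Capacity questions are traditionally answered by a staffing exponent. A service pool without travel needs order $\lambda^{1/2}$ spare servers (Halfin and Whitt 1981). Travel in the plane raises this to $\lambda^{2/3}$ (Besbes et al. 2022, Kanoria 2021). For electric ride-hailing with gradual, interruptible charging, the exponent does not exceed $2/3$ (Varma et al. 2023).

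We show that the answer changes when replenishment takes a fixed time, as it does in all three case studies of Lin et al. Unused energy then causes extra replenishments, so the last job on a battery should nearly empty it. As a heuristic, suppose that $k$ units are idle. Finding one within distance $\varepsilon$ whose charge fits within $\varepsilon$ requires $k\varepsilon^3\gtrsim1$. The resulting cost $k+\lambda\varepsilon$ is at least of order $\lambda^{3/4}$. The difficulties are to attain this order, since idle charges are produced by earlier dispatches, and to decide when a close fit is needed at all.

**Contributions.** All results concern the stochastic loss model of Section 3.1, without fixed-point or fluid approximation.

- *A three-quarters law.* Excess $O(\lambda^{3/4})$ is attainable for all location and size laws. For bounded location densities and absolutely continuous sizes, this order is optimal exactly when a bin-packing dual has a non-flat optimal solution (Theorem 1). That is the case for all large batteries when the size density is bounded below on an interval (Proposition 1).
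- *An exactly solvable design.* The upper bound uses nested zones, fixed energy plans and longest-waiting-first dispatch. Drawing the fleet from a suitable distribution gives its mean size and mean loss rate in closed form (Proposition 3).
- *Energy levels and zone counts.* With $E$ request sizes and a bounded location density, the worst-case excess is of order $\min\{E^{1/3}\lambda^{2/3},\lambda^{3/4}\}$ (Theorem 2). In the three-quarters case with uniform demand, the largest affordable number of equal zones is $\sqrt\lambda$, up to logarithms (Theorem 3).
- *A limit on preference lists.* Suppose that sizes fill an interval away from zero with density bounded below, and that batteries are large. Then every size-blind list rule has excess of order $\lambda$ (Theorem 4).

Section 2 reviews related work. Section 3 defines the system and states the law. Section 4 constructs the design, Section 5 gives its implications, and Section 6 concludes. The E-Companion contains all proofs.

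## 2. Literature Review

### 2.1. Descriptive Models of Energy-Constrained Fleets

The hypercube model (Larson 1974) describes distinguishable servers dispatched by preference lists. Lin et al. (2026) add residual energy and prove that their approximation has a fixed point under an invariance assumption. Kulikov et al. (2026) obtain an exact product form for a non-spatial loss system in which a server recharges with a fixed probability after each job.

Our exact analysis builds on order-independent queues (Berezner et al. 1995) and on the insensitive product form for longest-idle-server assignment (Adan and Weiss 2012). Nested compatibility sets are known to make such product forms factorize (Gardner et al. 2017). Viewing an open network as a mixture of closed ones is also classical (Kelly 1979, Whitt 1984). We prove the versions we need and use the mixture to choose a fleet.

### 2.2. Prescriptive Results on Capacity and Packing

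Besbes et al. (2022) derive the exponent $2/3$ in a model with state-dependent pickup times. Varma et al. (2023) obtain exponents in $(1/2,2/3]$ in a deterministic model where charging vehicles can be dispatched.

The closest work is Kanoria (2021). For independent uniform supply and demand in dimension $d\ge2$, he determines the optimal order of the match distance and deduces the staffing exponent $d/(d+1)$. Our exponent is his value at $d=3$, and we borrow his dyadic hierarchy and nearest-neighbor counting argument. His theorem does not cover our setting. Residual charge is set by past decisions, must be at least the request size, and couples all jobs on a battery. Whether it acts as a full dimension depends on the size law.

From bin packing we use the configuration program (Gilmore and Gomory 1961), dual feasible functions (Lueker 1983) and rounding by quantiles (Fernandez de la Vega and Lueker 1981). Assigning arrivals to the slots of a model packing goes back at least to Rhee and Talagrand (1993). In our problem, each waiting bin is also an idle vehicle with a location and a cost.

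## 3. The Energy-Constrained Spatial Queueing System

### 3.1. Problem Definition

Requests arrive as a Poisson process of rate $\lambda\ge1$. Each has a location in $D=[0,1)^2$ with law $G$ and an independent size $X\in(0,1]$ with law $F$. A full battery holds one unit of energy.

A request of size $x$ is either lost or assigned immediately to an idle unit with residual charge at least $x$. That unit travels to it at unit speed, serves it for time $s(x)$, and uses $x$ units of energy. The function $s:[0,1]\to[0,\infty)$ is nondecreasing. As in Lin et al., travel draws nothing from the service-energy budget. A unit at its own base may be *replenished*, which fills the battery and makes the unit unavailable for time $\sigma>0$. A unit is *idle* when it is neither on a dispatch nor being replenished. Idle units may move.

A *design* consists of a fleet size $N$, a base for each unit, and a policy for dispatch, movement and replenishment. Units start full at their bases. The policy may randomize and may use the entire past and the current request. It cannot see future requests.

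Let $\mathrm{Lost}_T$ count the requests lost by time $T$, and put $\Lambda=\limsup_{T\to\infty}\mathbb E\,\mathrm{Lost}_T/T$. The cost of a design is $N+p\Lambda$, where

$$\gamma:=p-s(1)-\sigma>0 .$$

Minimizing this cost maximizes profit when a served request earns $p$ and a unit costs one per unit of time.

Constants $c,C>0$ may change from line to line and never depend on $\lambda$ or on the design.

### 3.2. Energy Prices and Workload

A *price function* is a nondecreasing $\phi:[0,1]\to[0,1]$ such that $\sum_i\phi(x_i)\le1$ for every finite list with $\sum_ix_i\le1$. Let $\Phi$ be the set of price functions, and define

$$\beta(F)=\max_{\phi\in\Phi}\int\phi\,dF,\qquad \rho=\mathbb E\,s(X)+\sigma\beta(F).$$

The maximum is attained, by Helly's selection theorem and dominated convergence. We call its maximizers *optimal*. The number $\beta(F)$ is the bin-packing bound on batteries per request, and $\lambda\rho$ is the workload.

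The *excess* of a design is $N+p\Lambda-\lambda\rho$. Let $\Delta(\lambda)$ be its infimum over all designs.

A *cycle* is the sequence of requests that a unit serves on one battery. It is *closed* when the next replenishment begins. A closed cycle with sizes $x_i$ has *leftover* $1-\sum x_i$ and *slack* $1-\sum\phi(x_i)\ge0$. Over $[0,T]$, let $\mathrm{Idle}_T$ be the total idle time, $\mathrm{Dist}_T$ the total dispatch distance, and $\mathrm{Slack}_T$ the total slack of closed cycles. Put

$$\Xi_T=\mathrm{Idle}_T+\mathrm{Dist}_T+\sigma\,\mathrm{Slack}_T+\gamma\,\mathrm{Lost}_T .$$

**Lemma 1.** *For every design and every optimal $\phi$,*

$$NT+p\,\mathbb E\,\mathrm{Lost}_T-\lambda\rho T\ \ge\ \mathbb E\,\Xi_T-CN .$$

### 3.3. The Three-Quarters Law

**Definition.** A law $F$ with a density is *tight* if some optimal price function satisfies $\phi'>0$ on a set of positive $F$-measure.

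**Theorem 1 (Three-quarters law).**

1. *For all $F$ and $G$, $\Delta(\lambda)\le C\lambda^{3/4}$, where $C$ depends only on $s(1)$, $\sigma$ and $p$.*
2. *If $G$ has a bounded density, then $\Delta(\lambda)\ge c\lambda^{2/3}$ for every $F$.*
3. *If $G$ has a bounded density and $F$ has a density, then*

$$\Delta(\lambda)=\Theta(\lambda^{3/4})\ \text{ if $F$ is tight},\qquad \Delta(\lambda)=o(\lambda^{3/4})\ \text{ otherwise}.$$

Lemma 1 shows that $\gamma\Lambda$ is at most the excess. Hence $\lambda\rho+O(\lambda^{3/4})$ units can serve all but a fraction $O(\lambda^{-1/4})$ of demand. In the tight case of part 3, a fleet of $\lambda\rho+o(\lambda^{3/4})$ units must lose a fraction at least of order $\lambda^{-1/4}$.

Both alternatives occur. The uniform law on $(0,1]$ is tight, because $\phi(x)+\phi(1-x)\le1$ shows that $\phi(x)=x$ is optimal. A density supported in $(1/3,1/2]$ is not tight, because every optimal price equals $1/2$ almost surely. The second behavior disappears once a battery holds many requests.

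**Proposition 1.** *Let $X_0\in(0,1]$ have a density that is bounded below by a positive constant on some interval. For every sufficiently large battery size $B$, the price $\phi(x)=x$ is optimal for $X=X_0/B$. In particular, the law of $X$ is tight.*

The lower bounds come from the next estimate. Let $\omega(\varepsilon)$ be the supremum of the $G$-masses of discs of radius $\varepsilon$. For $E\ge2$, let $F_E$ be uniform on $\{1/E,\dots,(E-1)/E\}$.

**Proposition 2.** *Let $0<\varepsilon\le1$. For a suitable optimal price function, every design satisfies*

$$\mathbb E\,\Xi_T\ \ge\ cT\min\Big\{\lambda\varepsilon,\ \frac1{\chi\,\omega(\varepsilon)}\Big\}-CN$$

*in each of these cases:*

- *(a) $F$ is arbitrary and $\chi=1$;*
- *(b) $F$ is tight and $\chi=\varepsilon$;*
- *(c) $F=F_E$ and $\chi=\varepsilon+1/E$.*

*The constants do not depend on $G$, $\varepsilon$ or $E$.*

The proof remains valid if units can be replenished anywhere and idle units can be relocated instantly between arrivals.

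## 4. A Nested-Zone Framework for Fleet Design

Most units in our design cover a small square and wait for a narrow range of sizes. Geometrically fewer units cover larger squares and wider ranges. These absorb the fluctuations of the finer levels.

### 4.1. Energy Plans

Write $X=q(U)$, where $q(u)=\inf\{x:F(x)\ge u\}$ and the *rank* $U$ is uniform on $(0,1]$. The dispatcher obtains $U$ from $X$ by randomizing at atoms.

Let $\mathcal I$ be a finite partition of $(0,1]$ into intervals of the form $(u,u']$. Put $x_I=q(\sup I)$, and let $F_{\mathcal I}$ place mass $|I|$ at $x_I$ for each $I\in\mathcal I$. A *plan* is a nonempty sequence $P=(I_1,\dots,I_k)$ from $\mathcal I$ with $\sum_jx_{I_j}\le1$. Let $m_{PI}$ count the occurrences of $I$ in $P$.

**Lemma 2.** *There are weights $y_P\ge0$ with $\sum_Py_Pm_{PI}=|I|$ for all $I$ and $\sum_Py_P\le\beta(F_{\mathcal I})$. If all intervals have length $\delta$, then*

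$$\beta(F_{\mathcal I})\le\beta(F)+\delta,\qquad \int s\,dF_{\mathcal I}\le\mathbb E\,s(X)+s(1)\delta .$$

### 4.2. Dispatch Rule and Exact Evaluation

A *nested scheme* has levels $\ell=0,\dots,L$. Level $\ell$ has a partition $\mathcal Q_\ell$ of $D$ into squares of diameter $r_\ell$ and an interval partition $\mathcal I_\ell$. Each partition refines, or equals, the corresponding one at the next level. The scheme also has numbers

$$1=\eta_{-1}>\eta_0>\dots>\eta_L>0,\qquad\theta_\ell=\eta_{\ell-1}-\eta_\ell .$$

A level-$\ell$ *cell* is a set $Q\times I$ with $Q\in\mathcal Q_\ell$ and $I\in\mathcal I_\ell$. Requests fall in it at rate $\mu(Q\times I)=\lambda G(Q)|I|$. We discard squares with $G(Q)=0$ and regard cells at different levels as distinct.

Each unit has a permanent *type* $t=(\ell,Q,P)$, where $P$ is a plan from $\mathcal I_\ell$. Its base is the center of $Q$. It runs through the steps of $P$ cyclically as follows.

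1. At step $j$, the unit waits at its base for a request in the cell $Q\times I_j$.
2. An arriving request goes to the longest-waiting unit whose current cell contains it. If there is none, the request is lost.
3. The dispatched unit serves the request and returns to base. If this was the last step of $P$, it is replenished.
4. The unit begins waiting for its next step exactly $2r_\ell+s(x_{I_j})+\sigma\mathbf 1\{j\text{ is last}\}$ after dispatch. Until then we call it *occupied*.

This is the *padded* rule. If all $\mathcal I_\ell$ coincide, we may instead use the *unpadded* rule, which replaces $s(x_{I_j})$ by the actual service time. Dispatch then ignores the position of a rank within its interval. Under either rule, each occupation time is therefore drawn independently of the past. Let $\tau_{tj}>0$ be its mean at step $j$ of type $t$.

Fix a fleet $\mathbf n=(n_t)$ of labeled units. A *configuration* specifies the step of every unit, the set of waiting units, and their order. If the waiting units have cells $V_1,\dots,V_k$, longest-waiting first, put

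$$W(V_1,\dots,V_k)=\prod_{i=1}^k\frac1{\mu(V_1\cup\dots\cup V_i)} .$$

The weight of a configuration is $W$ times the product of $\tau_{tj}$ over occupied units. Let $H(\mathbf n)$ be the total weight, with $H(\mathbf 0)=1$.

**Lemma 3.** *The rule can be initialized so that, for every $T$, each unit of type $t$ is dispatched at each of its steps $T\,H(\mathbf n-\mathbf e_t)/H(\mathbf n)$ times in expectation during $[0,T]$.*

### 4.3. Choosing the Fleet

The ratio in Lemma 3 is difficult to estimate for a prescribed fleet, so we choose the fleet at random. Take the weights of Lemma 2 at each level, put $\alpha_t=\lambda\theta_\ell G(Q)y_P$, and let

$$\mathbb P(\mathbf n)\ \propto\ H(\mathbf n)\prod_t\frac{\alpha_t^{n_t}}{n_t!}. \tag{1}$$

The mean cost under (1) can be computed exactly, and some fleet does at least as well as the mean.

**Proposition 3.** *For every nested scheme, some fleet has excess at most*

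$$\lambda\sum_{\ell=0}^L\theta_\ell e_\ell+\sum_{\ell=0}^L\frac{|\mathcal Q_\ell||\mathcal I_\ell|}{\eta_\ell}+p\lambda\eta_L, \tag{2}$$

*where*

$$e_\ell=2r_\ell+\sigma\big(\beta(F_{\mathcal I_\ell})-\beta(F)\big)+\Big(\int s\,dF_{\mathcal I_\ell}-\mathbb E\,s(X)\Big).$$

*Under the unpadded rule, the last term of $e_\ell$ is omitted.*

Equal rank intervals give part 1 of Theorem 1. When $F$ is not tight, unequal intervals do better by an arbitrarily large factor.

**Lemma 4.** *Suppose that $F$ has a density and is not tight, and let $\xi>0$. For all large $n$, some partition $\mathcal I$ has at most $\xi n+1$ intervals and satisfies $\beta(F_{\mathcal I})-\beta(F)\le\xi/n$.*

## 5. Implications for System Design

### 5.1. Why the Number of Energy Levels Matters

Lin et al. divide the battery into $E$ levels. The next result describes the passage from a few levels to a continuum.

**Theorem 2.** *If $F$ has at most $E$ support points, then*

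$$\Delta(\lambda)\le C\min\{E^{1/3}\lambda^{2/3},\ \lambda^{3/4}\}.$$

*If $F=F_E$ and $G$ has a bounded density, the reverse inequality holds with a constant $c>0$. Neither constant depends on $E$.*

For $F_E$, the exponent $2/3$ therefore takes over only when $\lambda$ exceeds order $E^4$.

### 5.2. When Zoning Is Free, and When It Costs

An *$A$-zone design* partitions $D$ into $A$ zones of equal demand and confines each unit to one zone. Let $\Delta_A(\lambda)$ be the infimum of the excess over these designs.

**Theorem 3.** *Let $G$ be uniform and $F$ tight. For every $A\le\lambda$ that is a power of four,*

$$c\big(\lambda^{3/4}+\sqrt{A\lambda}\big)\ \le\ \Delta_A(\lambda)\ \le\ C\big(\lambda^{3/4}+\sqrt{A\lambda}\,\log(2A)\big).$$

*Moreover, some $A$-zone design whose dispatch rule ignores locations within a zone has excess at most*

$$C\big(\lambda/\sqrt A+\sqrt{A\lambda}\,\log(2\lambda)\big).$$

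*The constants do not depend on $A$.*

Thus zones must hold at least order $\sqrt N$ units on average to preserve the optimal order, and order $\sqrt N\log^2N$ suffices. With $A$ of order $\sqrt\lambda/\log\lambda$, the last bound is $O(\lambda^{3/4}\sqrt{\log\lambda})$. At that small additional cost, zoning alone handles geography, and dispatch within a zone need only consider energy.

### 5.3. Why Preference Lists Are Not Enough

Under a *list rule*, each request is offered to an ordered list of units and goes to the first idle unit with enough charge. The list may depend on the request's location and on the entire past, but not on its size. Movement and replenishment are unrestricted. This class contains the dispatch rule of Lin et al., with any zones and threshold. It also contains the rule that sends the nearest unit with enough charge.

**Theorem 4.** *Let $0<a_0<1$. Let $X_0$ have a density that is bounded below by a positive constant on $[a_0,1]$ and vanishes elsewhere, and put $X=X_0/B$. For every sufficiently large $B$, there is $c>0$ such that every design using a list rule has excess at least $c\lambda$, for all $G$ and $\lambda$.*

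The constant depends on $B$ and may be small. For each such battery, however, no choice of stations, zones and thresholds makes the excess of a list rule sublinear, while Theorem 1 attains $O(\lambda^{3/4})$.

## 6. Conclusion

With fixed replenishment times, a bounded location density and a tight size law, residual charge acts as a third matching dimension. It raises the optimal capacity exponent from $2/3$ to $3/4$. A design with permanent zones and energy plans attains this order.

Several questions remain open. Theorem 3 has a logarithmic gap. For laws that are not tight, we know only that the order is at least $\lambda^{2/3}$ and smaller than $\lambda^{3/4}$. We have not optimized constants or studied the cost of computing a fleet. Location-dependent sizes, travel energy and interruptible charging lie outside the model.

## References

Adan, I., G. Weiss. 2012. A loss system with skill-based servers under assign to longest idle server policy. *Probability in the Engineering and Informational Sciences* 26.

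Berezner, S. A., C. F. Kriel, A. E. Krzesinski. 1995. Quasi-reversible multiclass queues with order independent departure rates. *Queueing Systems* 19.

Besbes, O., F. Castro, I. Lobel. 2022. Spatial capacity planning. *Operations Research* 70.

Fernandez de la Vega, W., G. S. Lueker. 1981. Bin packing can be solved within $1+\varepsilon$ in linear time. *Combinatorica* 1.

Gardner, K., M. Harchol-Balter, E. Hyytiä, R. Righter. 2017. Scheduling for efficiency and fairness in systems with redundancy. *Performance Evaluation* 116.

Gilmore, P. C., R. E. Gomory. 1961. A linear programming approach to the cutting-stock problem. *Operations Research* 9.

Halfin, S., W. Whitt. 1981. Heavy-traffic limits for queues with many exponential servers. *Operations Research* 29.

Kanoria, Y. 2021. Dynamic spatial matching. arXiv:2105.07329.

Kelly, F. P. 1979. *Reversibility and Stochastic Networks*. Wiley.

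Kulikov, E., E. Fuentes-Quezada, J. Pender. 2026. Erlang loss model with energy constrained servers. arXiv:2609.01559.

Larson, R. C. 1974. A hypercube queuing model for facility location and redistricting in urban emergency services. *Computers & Operations Research* 1.

Lin, P., C. Hua, W. Qi, K. Wang. 2026. On-demand service zone design for energy-constrained spatial queueing systems. arXiv:2606.26765.

Lueker, G. S. 1983. Bin packing with items uniformly distributed over intervals $[a,b]$. *Proceedings of the 24th IEEE Symposium on Foundations of Computer Science*.

Rhee, W. T., M. Talagrand. 1993. On-line bin packing of items of random sizes, II. *SIAM Journal on Computing* 22.

Sion, M. 1958. On general minimax theorems. *Pacific Journal of Mathematics* 8.

Varma, S. M., F. Castro, S. T. Maguluri. 2023. Electric vehicle fleet and charging infrastructure planning. arXiv:2306.10178.

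Whitt, W. 1984. Open and closed models for networks of queues. *AT&T Bell Laboratories Technical Journal* 63.

---

# E-Companion

## EC.1. Notation

| Symbol | Description |
|---|---|
| $\lambda,\ G,\ F$ | Arrival rate, location law, size law |
| $s,\ \sigma,\ p,\ \gamma$ | Service time, replenishment time, loss penalty, $p-s(1)-\sigma$ |
| $\phi,\ \beta(F),\ \rho$ | Price function, packing constant, workload per request |
| $\Delta,\ \Delta_A$ | Optimal excess, without and with zoning |
| $q,\ F_{\mathcal I}$ | Quantile function, rounded size law |
| $\theta_\ell,\ \eta_\ell$ | Demand share of level $\ell$, share left after level $\ell$ |
| $\mu,\ W,\ H$ | Request intensity, list weight, total configuration weight |

## EC.2. Proofs

We use the compensation formula for Poisson arrivals throughout. Suppose that, at each time, a set of location–size pairs is determined by the strict past. The expected number of arrivals in that set is $\lambda$ times the expected time integral of its probability.

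### EC.2.1. Proof of Lemma 1

Each unit has at most one task in progress at time $T$. Therefore

$$NT\ge\mathrm{Idle}_T+\mathrm{Dist}_T+\sum_{\text{served}}s(x)+\sigma\,\#\{\text{closed cycles}\}-N\big(\sqrt2+s(1)+\sigma\big).$$

In a closed cycle, the prices and the slack sum to one. At most $N$ cycles are unfinished, and each has total price at most one. Hence

$$\#\{\text{closed cycles}\}\ge\sum_{\text{served}}\phi(x)+\mathrm{Slack}_T-N .$$

A lost request of size $x$ satisfies $p\ge s(x)+\sigma\phi(x)+\gamma$. Adding these relations gives

$$NT+p\,\mathrm{Lost}_T\ge\sum_{\text{all arrivals}}\big(s(x)+\sigma\phi(x)\big)+\Xi_T-CN .$$

Since $\phi$ is optimal, the sum has mean $\lambda\rho T$. ∎

### EC.2.2. Proof of Proposition 1

Let $F_0$ be the law of $X_0$, with density at least $f_0>0$ on $[a,a+3h]\subset(0,1]$. Fix an even integer $k\ge1/h$, and let $B\ge k+k/(2hf_0)$.

For $\phi\in\Phi$, put $e(x)=B\phi(x/B)-x$. Then

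$$\sum_ie(x_i)\le0\quad\text{whenever}\quad\sum_ix_i=B. \tag{3}$$

We must show that $\int e\,dF_0\le0$. Suppose instead that

$$g:=\int e^+dF_0>\int e^-dF_0 .$$

Choose $x_*\in(0,1]$ with $e(x_*)\ge g$.

The interval $[k(a+h),k(a+2h)]$ has length at least one and lies below $k\le B$. Hence $B-nx_*=kz$ for some integer $n\ge0$ and some $z\in[a+h,a+2h]$. Also $n\ge nx_*\ge B-k$.

Apply (3) to $n$ copies of $x_*$ and $k/2$ copies each of $z+v$ and $z-v$. Averaging over $v\in[0,h]$ gives

$$0\ge ng+\frac k{2h}\int_{z-h}^{z+h}e(x)\,dx\ge(B-k)g-\frac k{2hf_0}\int e^-dF_0>0,$$

a contradiction. ∎

### EC.2.3. Proof of Proposition 2

**Case (a).** Every arrival is lost, or is served from farther than $\varepsilon$, or has an idle unit within distance $\varepsilon$. Thus

$$\lambda T\le\mathbb E\big[\mathrm{Lost}_T+\mathrm{Dist}_T/\varepsilon+\lambda\omega(\varepsilon)\,\mathrm{Idle}_T\big]\le C\big(1/\varepsilon+\lambda\omega(\varepsilon)\big)\,\mathbb E\,\Xi_T,$$

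which gives the claim.

**Case (b).** Let $\phi$ witness tightness. For $0<\kappa<1$, define

$$R=\{x\in[\kappa,1]:\ \phi(x+w)-\phi(x)\ge\kappa w\ \text{ for all }0\le w\le1-x\}.$$

This set is Borel, since by monotonicity it suffices to test rational values of $x+w$. If $0<x<1$ and $\phi'(x)>0$, then $x\in R$ for all small $\kappa$. Indeed, the derivative handles small $w$ and monotonicity handles the rest.

Fix $\kappa$ with $F(R)>0$. Let $f$ be the density of $F$. Choose $M$ so that $\Gamma=\{f\le M\}$ satisfies $F(\Gamma^c)\le\kappa F(R)/2$.

Call an arrival *close* if its size $x$ lies in $\Gamma$ and some idle unit within distance $\varepsilon$ has charge in $[x,x+\varepsilon]$. Size and location are independent, so a given idle unit makes an arrival close with probability at most $M\chi\,\omega(\varepsilon)$. Therefore

$$\mathbb E\,\#\{\text{close arrivals}\}\le\lambda M\chi\,\omega(\varepsilon)\,\mathbb E\,\mathrm{Idle}_T. \tag{4}$$

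A cycle contains at most $1/\kappa$ requests from $R$. Hence at least

$$\kappa\big(\#\{\text{arrivals in }R\}-\mathrm{Lost}_T\big)-N$$

closed cycles contain such a request.

Consider one of these cycles, with leftover $w$ and a request $x\in R$. Replacing $x$ by $x+w$ gives a list of total size one. The cycle's slack is therefore at least $\phi(x+w)-\phi(x)\ge\kappa w$.

If its last request has size $x'$, the unit held exactly $x'+w$ when that request arrived. So at least one of the following holds:

- the last request has size outside $\Gamma$;
- the last request was close;
- its dispatch distance exceeded $\varepsilon$;
- $w>\varepsilon$, in which case the slack exceeds $\kappa\varepsilon$.

Count cycles, take expectations and use (4):

$$\frac{\kappa F(R)}2\lambda T\le\mathbb E\Big[\kappa\,\mathrm{Lost}_T+\lambda M\chi\,\omega(\varepsilon)\,\mathrm{Idle}_T+\frac{\mathrm{Dist}_T}\varepsilon+\frac{\mathrm{Slack}_T}{\kappa\varepsilon}\Big]+N .$$

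The right side is at most $C\big(\lambda\chi\,\omega(\varepsilon)+1/\varepsilon\big)\mathbb E\,\Xi_T+N$. Rearranging proves the claim.

**Case (c).** The law $F_E$ is symmetric about $1/2$, so $\phi(x)=x$ is optimal. Take $\kappa=1/2$, $R=[1/2,1]$ and $\Gamma=(0,1]$. Then $F_E(R)\ge1/2$. An interval of length $\varepsilon$ has mass at most $(\varepsilon E+1)/(E-1)\le2\chi$, so (4) holds with $M=2$. The rest of case (b) applies unchanged. ∎

### EC.2.4. Proof of Lemma 2

There are finitely many plans, because every $x_I$ is positive. Consider the linear program

$$\min\Big\{\sum_Py_P:\ y\ge0,\ \ \sum_Py_Pm_{PI}\ge|I|\ \text{ for all }I\Big\}.$$

An optimal dual vector $v\ge0$ satisfies $\sum_Im_{PI}v_I\le1$ for every plan. Define $\phi(x)=\max\{v_I:x_I\le x\}$, with an empty maximum equal to zero.

Given a list of total size at most one, replace each positively priced entry by a maximizing interval. The result is a plan or is empty, so $\phi\in\Phi$. The optimal value is therefore

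$$\sum_I|I|v_I\le\int\phi\,dF_{\mathcal I}\le\beta(F_{\mathcal I}).$$

Among primal optima, choose one that minimizes $\sum_{P,I}y_Pm_{PI}$. Suppose that the constraint for $I$ were slack. We could move a little weight from a plan containing $I$ to the plan with one occurrence deleted, discarding it if empty. This would contradict our choice, so all constraints are equalities.

Finally, every nonnegative nondecreasing $g$ on $(0,1]$ satisfies

$$\delta\sum_{i=1}^{1/\delta}g(i\delta)\le\int_0^1g(u)\,du+\delta g(1).$$

Apply this to $g=s\circ q$, and to $g=\phi\circ q$ for each $\phi\in\Phi$. ∎

### EC.2.5. Proof of Lemma 3

**Step 1. An insertion identity.** For any cells $V,V_1,\dots,V_k$,

$$\sum_{i=0}^kW(V_1,\dots,V_i,V,V_{i+1},\dots,V_k)\ \mu\Big(V\setminus\bigcup_{j\le i}V_j\Big)=W(V_1,\dots,V_k). \tag{5}$$

To see this, put $u_i=\mu(\bigcup_{j\le i}V_j)$ and $u_i'=\mu(V\cup\bigcup_{j\le i}V_j)$, and let

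$$b_i=\prod_{1\le j\le i}\frac1{u_j}\prod_{i<j\le k}\frac1{u_j'} .$$

The $i$th summand equals $b_i(1-u_i/u_i')$. This is $b_0$ for $i=0$ and $b_i-b_{i-1}$ for $i\ge1$. The sum telescopes to $b_k$, which proves (5).

**Step 2. Exponential phases.** Temporarily replace each occupation time $S$ by a sum of $\lceil KS\rceil$ independent exponential phases of rate $K$. The configuration and the numbers of remaining phases form a finite Markov chain.

For an occupied unit with $m\ge1$ phases remaining, put $g(m)=\mathbb P(\lceil KS\rceil\ge m)/K$, using the law of $S$ at its current step. Give a state the weight $w=W\prod g(m)$. We verify global balance.

- Arrivals cause outflow $\mu(V_1\cup\dots\cup V_k)\,w$. The state is entered at the same rate by the last waiting unit finishing its previous step. This follows from $Kg(1)=1$ and the definition of $W$. Both flows vanish if no unit waits.
- Fix an occupied unit with $m$ phases remaining, and write $w=w'g(m)$. Its phase completions cause outflow $w'\,\mathbb P(\lceil KS\rceil\ge m)$. The inflow from $m+1$ phases is $w'\,\mathbb P(\lceil KS\rceil\ge m+1)$. By (5), the inflow from its dispatch is $w'\,\mathbb P(\lceil KS\rceil=m)$. These also balance.

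Thus the normalized weights are stationary. Their normalizing constant $H_K(\mathbf n)$ is $H(\mathbf n)$ with each mean $\mathbb ES$ replaced by $\mathbb E\lceil KS\rceil/K$. By (5) again, a given unit of type $t$ is dispatched at a given step at rate $H_K(\mathbf n-\mathbf e_t)/H_K(\mathbf n)$.

**Step 3. Passing to the limit.** As $K\to\infty$, we have $H_K\to H$. The law of the initial configuration converges to the normalized weights of Section 4.2. Given the configuration, the remaining occupation times converge in law to independent variables with densities $v\mapsto\mathbb P(S>v)/\mathbb ES$.

Start the original system from this limit law. Couple all systems so that they see the same requests and the same variables $S$, and so that the initial data converge in probability. The phase sums also converge in probability to $S$.

In the original system, almost surely no two arrival or completion times in $[0,T]$ coincide. Indeed, arrival times and initial remaining times are continuously distributed, occupation times are positive, and each arrival starts at most one occupation. The dispatch sequences on $[0,T]$ therefore agree with probability tending to one. Dispatch counts are bounded by the number of arrivals, so their means converge.

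Finally, a fleet that starts full at its bases can imitate this initial law. The policy samples the initial data and withholds each nominally occupied unit for its sampled remaining time. Having more charge than the plan assumes does no harm. ∎

### EC.2.6. Proof of Proposition 3

**Step 1. The generating function.** Put $\tau_t=\sum_j\tau_{tj}$ and

$$Z(z)=\sum_{\mathbf n}H(\mathbf n)\prod_t\frac{(z\alpha_t)^{n_t}}{n_t!}.$$

Fix an ordered list of waiting type–step pairs with $k_t$ entries of type $t$. It can be labeled in $\prod_tn_t!/(n_t-k_t)!$ ways. The occupied units contribute $\prod_t\tau_t^{n_t-k_t}$.

By Lemma 2, the sum of $\alpha_t$ over the type–step pairs that wait for a given level-$\ell$ cell $V$ is $a_V:=\theta_\ell\,\mu(V)$. Summing over $\mathbf n$ gives

$$Z(z)=\exp\Big(z\sum_t\alpha_t\tau_t\Big)Y(z),\qquad Y(z)=\sum_{k\ge0}\ \sum_{V_1,\dots,V_k}W(V_1,\dots,V_k)\prod_{i=1}^kza_{V_i}.$$

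**Step 2. Factorization.** Suppose that two lists of cells have disjoint unions, with measures $u$ and $u'$, and have weights $W_1$ and $W_2$. We claim that the sum of $W$ over their interleavings is $W_1W_2$. This is clear if either list is empty. Otherwise, condition on the last entry. Deleting the last entry of the first list multiplies its weight by $u$, and similarly for the second list. Induction gives

$$\frac{uW_1W_2+u'W_1W_2}{u+u'}=W_1W_2 .$$

The cells form a forest, in which the children of a level-$\ell$ cell are the level-$(\ell-1)$ cells inside it. Let $Y_V$ be the sum defining $Y$, restricted to lists from the subtree rooted at $V$. By the claim, lists that avoid $V$ contribute $\prod_{V'\text{ child of }V}Y_{V'}$.

Split every other list at the first occurrence of $V$. From that entry onward, each denominator in $W$ equals $\mu(V)$. The numbers $a_{V'}$ in the subtree sum to $(1-\eta_\ell)\mu(V)$. Hence

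$$Y_V=\Big(1+\frac{z\theta_\ell}{1-z(1-\eta_\ell)}\Big)\prod_{V'\text{ child of }V}Y_{V'} .$$

Let $m_\ell\le|\mathcal Q_\ell||\mathcal I_\ell|$ be the number of level-$\ell$ cells. Applying the claim once more to the roots gives

$$Y(z)=\prod_{\ell=0}^L\left(\frac{1-z(1-\eta_{\ell-1})}{1-z(1-\eta_\ell)}\right)^{m_\ell},\qquad0\le z<\frac1{1-\eta_L}.$$

In particular $Z(1)<\infty$, so (1) is a probability distribution.

**Step 3. Mean fleet size.** Differentiating at $z=1$,

$$\mathbb EN=\frac{Z'(1)}{Z(1)}=\sum_t\alpha_t\tau_t+\sum_\ell m_\ell\Big(\frac1{\eta_\ell}-\frac1{\eta_{\ell-1}}\Big).$$

Lemma 2 and the definition of the occupation times give

$$\sum_t\alpha_t\tau_t\le\lambda\sum_\ell\theta_\ell(\rho+e_\ell)\le\lambda\rho+\lambda\sum_\ell\theta_\ell e_\ell .$$

**Step 4. Mean loss rate.** Shifting the index $n_t$ in (1) gives

$$\mathbb E\Big[n_t\frac{H(\mathbf n-\mathbf e_t)}{H(\mathbf n)}\Big]=\alpha_t .$$

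By Lemma 3, the mean rate of served requests is $\sum_Va_V=\lambda(1-\eta_L)$. Therefore $\mathbb E\Lambda=\lambda\eta_L$.

Steps 3 and 4 bound the mean excess by (2). Some fleet has excess no larger than the mean. ∎

### EC.2.7. Proof of Lemma 4

For $\phi\in\Phi$, put $\psi=\phi\circ q$ on $(0,1]$. Extend $\psi$ by $0$ on the left and by $\psi(1)$ on the right. Its distributional derivative $\nu_\phi$ is a measure on $[0,1]$ of mass at most one.

The map $\phi\mapsto\nu_\phi$ is affine, and pointwise convergence of prices implies weak convergence of these measures. By Helly's theorem, $\mathcal V=\{\nu_\phi:\phi\text{ optimal}\}$ is convex and weakly compact.

**Step 1. Every measure in $\mathcal V$ is singular.** Suppose that $\phi$ is optimal and that $\psi'>0$ on a set of positive Lebesgue measure. Since $F$ has a density, $F(X)$ is uniform. Also, almost surely, $q(F(X))=X$, $F'(X)>0$, and $\phi'(X)$ exists.

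On a set of $x$ of positive $F$-measure, these three properties hold together with $\psi'(F(x))>0$. For such $x$ and small $w>0$, the inequality $q(F(x+w))\le x+w$ gives

$$\phi(x+w)-\phi(x)\ge\psi(F(x+w))-\psi(F(x)).$$

Hence $\phi'(x)\ge\psi'(F(x))F'(x)>0$. This contradicts the assumption that $F$ is not tight.

**Step 2. One mesh function works for all optimal prices.** For positive continuous $h$ on $[0,1]$, put

$$\Psi(\nu,h)=\int h\,d\nu+\int_0^1\frac{du}{h(u)} .$$

Fix $\nu\in\mathcal V$ and $0<\delta<1$. By Step 1, some compact Lebesgue-null set carries all but $\delta^2$ of the mass of $\nu$. Enclose it in an open set of length at most $\delta^2$. Choose a continuous $h$ with values in $[\delta,1/\delta]$ that equals $\delta$ on the compact set and $1/\delta$ outside the open set. Then $\Psi(\nu,h)\le4\delta$. Thus $\inf_h\Psi(\nu,h)=0$ for every $\nu\in\mathcal V$.

We now use Sion's (1958) minimax theorem. If a function is continuous and concave in a variable ranging over a compact convex set, and continuous and convex in a variable ranging over a convex set, then the maximum over the first and the infimum over the second commute. It gives $\inf_h\max_{\nu\in\mathcal V}\Psi(\nu,h)=0$. Fix $h$ with

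$$\max_{\nu\in\mathcal V}\Psi(\nu,h)<\xi .$$

**Step 3. The partition.** Divide $(0,1]$ into consecutive intervals with $\int_Idu/h=1/n$, allowing a smaller value for the last one. Call this partition $\mathcal I_n$. It has at most $\xi n+1$ intervals. By uniform continuity, $|I|\le(\inf_Ih+o(1))/n$, uniformly in $I$.

Let $\phi_n$ be optimal for $F_{\mathcal I_n}$. Then

$$\beta(F_{\mathcal I_n})-\int\phi_n\,dF\le\sum_I|I|\,\nu_{\phi_n}(I)\le\frac1n\Big(\int h\,d\nu_{\phi_n}+o(1)\Big). \tag{6}$$

The right side tends to zero, and $\beta(F_{\mathcal I_n})\ge\beta(F)$. Every pointwise subsequential limit of $\phi_n$ is therefore optimal for $F$. By Helly's theorem,

$$\limsup_n\int h\,d\nu_{\phi_n}\le\max_{\nu\in\mathcal V}\int h\,d\nu<\xi .$$

Since $\int\phi_n\,dF\le\beta(F)$, inequality (6) proves the lemma. ∎

### EC.2.8. Three Nested Schemes

We evaluate (2) for three schemes. The constants in this subsection depend only on $s(1)$, $\sigma$ and $p$.

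**Scheme I: nesting in space and energy.** Choose $L$ with $2^L\le\lambda^{1/4}<2^{L+1}$. Let $A=4^J$ with $0\le J\le L$, and write $\hat\ell=\min\{\ell,L-J\}$. At level $\ell$, use squares of side $2^{\hat\ell-L}$ and intervals of length $2^{\ell-L}$. Use the padded rule, and set

$$\eta_{\ell-1}=2^{-\ell-\hat\ell},\qquad\ell=0,\dots,L+1 .$$

Every unit stays within one of the $A$ squares of side $2^{-J}$.

Lemma 2 gives $e_\ell\le C2^{\ell-L}$. Also $\theta_\ell\le\eta_{\ell-1}\le4\eta_\ell$ and $|\mathcal Q_\ell||\mathcal I_\ell|=8^L2^{-\ell-2\hat\ell}$. Therefore

$$\lambda\theta_\ell e_\ell+\frac{|\mathcal Q_\ell||\mathcal I_\ell|}{\eta_\ell}\le C\big(\lambda2^{-L}+8^L\big)2^{-\hat\ell}\le C\lambda^{3/4}2^{-\hat\ell}.$$

Moreover,

$$\sum_\ell2^{-\hat\ell}\le2+(J+1)2^{J-L},\qquad\lambda^{3/4}2^{J-L}\le2\sqrt{A\lambda},\qquad\lambda\eta_L\le\lambda^{3/4}.$$

The excess is thus at most

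$$C\big(\lambda^{3/4}+(J+1)\sqrt{A\lambda}\big). \tag{7}$$

**Scheme II: nesting in space only.** Fix a partition $\mathcal I$ with $m\le\lambda$ intervals, and use it at every level with the unpadded rule. Choose $L$ with $2^L\le(\lambda/m)^{1/3}<2^{L+1}$. Use squares of side $2^{\ell-L}$ and $\eta_\ell=3^{-\ell-1}$.

The travel and loss terms in (2) total at most $C\lambda2^{-L}\sum_\ell(2/3)^\ell$. The middle sum is $3m4^L\sum_\ell(3/4)^\ell$. The excess is therefore at most

$$\sigma\lambda\big(\beta(F_{\mathcal I})-\beta(F)\big)+Cm^{1/3}\lambda^{2/3}. \tag{8}$$

**Scheme III: nesting in energy only.** Let $A\le\lambda$ be a power of four, and use the same $A$ congruent squares at every level. Choose $L$ with $2^L\le\sqrt{\lambda/A}<2^{L+1}$. Use intervals of length $2^{\ell-L}$, the padded rule, and $\eta_\ell=2^{-\ell-1}$. Dispatch depends on a request's location only through its square.

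Here $e_\ell\le C(A^{-1/2}+2^{\ell-L})$ and $|\mathcal Q_\ell||\mathcal I_\ell|/\eta_\ell=2^{L+1}A$. The excess is at most

$$C\Big(\frac\lambda{\sqrt A}+(L+1)\big(\lambda2^{-L}+A2^L\big)\Big)\le C\Big(\frac\lambda{\sqrt A}+\sqrt{A\lambda}\,\log(2\lambda)\Big). \tag{9}$$

### EC.2.9. Proof of Theorem 1

Part 1 is (7) with $J=0$.

If $G$ has a bounded density, then $\omega(\varepsilon)\le C\varepsilon^2$. Combine Lemma 1 with Proposition 2, divide by $T$, and let $T\to\infty$. Case (a) with $\varepsilon=\lambda^{-1/3}$ proves part 2. Case (b) with $\varepsilon=\lambda^{-1/4}$ gives $\Delta(\lambda)\ge c\lambda^{3/4}$ for tight $F$.

Suppose that $F$ has a density and is not tight. Apply Lemma 4 with $n=\lceil\lambda^{1/4}\rceil$ and substitute the partition in (8). This gives

$$\limsup_{\lambda\to\infty}\frac{\Delta(\lambda)}{\lambda^{3/4}}\le\sigma\xi+C\xi^{1/3}.$$

Letting $\xi\downarrow0$ completes part 3. ∎

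### EC.2.10. Proof of Theorem 2

If $E\le\lambda$, partition the ranks according to the atoms of $F$. Then $F_{\mathcal I}=F$, and (8) gives the bound $CE^{1/3}\lambda^{2/3}$. Theorem 1 supplies the bound $C\lambda^{3/4}$, which is the smaller term when $E>\lambda$.

For the lower bound, take $\varepsilon=\min\{(E/\lambda)^{1/3},\lambda^{-1/4}\}$. Then $\varepsilon^4\le1/\lambda$ and $\varepsilon^3/E\le1/\lambda$, so

$$(\varepsilon+1/E)\,\omega(\varepsilon)\le\frac C{\lambda\varepsilon}.$$

Lemma 1 and Proposition 2(c) give $\Delta(\lambda)\ge c\lambda\varepsilon$, as required. ∎

### EC.2.11. Proof of Theorem 3

Theorem 1 gives $\Delta_A(\lambda)\ge c\lambda^{3/4}$.

Each zone, together with its units, is a system with arrival rate $\lambda/A\ge1$. Arrivals in other zones are independent of its own, so they act only as randomization for its policy. Apply Lemma 1 and Proposition 2(b) in each zone, with $\omega\le1$ and $\varepsilon=\sqrt{A/\lambda}$. Sum over zones, divide by $T$, and let $T\to\infty$. The excess is at least $cA\sqrt{\lambda/A}=c\sqrt{A\lambda}$. Averaging the two lower bounds proves the first inequality.

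For the upper bound, let $L$ be as in Scheme I. If $A\le4^L$, use (7). Otherwise $A\ge4^{L+1}>\sqrt\lambda$. Then $\lambda/\sqrt A\le\sqrt{A\lambda}$ and $\log(2\lambda)\le2\log(2A)$, so (9) suffices. The last assertion of the theorem is (9). ∎

### EC.2.12. Proof of Theorem 4

Write $a=a_0/B$, $b=1/B$ and $\bar x=\mathbb EX$. Let $f_1>0$ be a lower bound for the density of $X$ on $[a,b]$. Take $B$ large enough that $\phi(x)=x$ is optimal, by Proposition 1, and that

$$b(1+b/a)\,\bar x<b-\bar x. \tag{10}$$

This is possible because the left side is a constant multiple of $B^{-2}$ and the right side is a positive constant multiple of $B^{-1}$. With this price, slack equals leftover. A cycle contains at most $n=\lfloor1/a\rfloor$ requests.

Call $b-x$ the *deficit* of a request of size $x$. Serving the request raises the unit's charge, modulo $b$, by its deficit. Define

$$\mathcal K=b\mathbb Z+[a/4,a/2].$$

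We show that visits to $\mathcal K$ cause waste, and that a list rule cannot avoid them while serving most demand.

**Step 1. What a list rule can assign.** Call a dispatch *open* if the unit's charge $r$ is at least $b$. Fix the past, the request's location and the list. Such a unit receives exactly the sizes that exceed the charges of all idle units ahead of it. Given that it is dispatched, the deficit therefore has the law of $b-X$ conditioned on $[0,h)$, for some $0<h\le b-a$. This has two consequences.

- (i) The deficit is at most $a/(4n)$ with conditional probability at least $\pi_1:=\mathbb P(b-X\le a/(4n))>0$.
- (ii) Say that an open dispatch *skips* if $[r,r+\text{deficit}]$ contains a whole component of $\mathcal K$. If skipping has positive probability, then $[r,r+h]$ contains such a component. In that case the new charge lies in $\mathcal K$ with conditional probability at least $\pi_2:=f_1a/4$.

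**Step 2. Visits to $\mathcal K$ cause waste.** Call a cycle *marked* if its charge lies in $\mathcal K$ at some time up to $T$. Suppose that all deficits after its first visit are at most $a/(4n)$. Its charge then stays in $b\mathbb Z+[a/4,3a/4]$. Such a charge is either below $a$, so that nothing fits, or above $b$, so that any further dispatch is open. If the cycle closes, its leftover is at least $a/4$.

Let $M_j$ count the marked cycles in which none of the first $j$ dispatches after the first visit, among those made by time $T$, has deficit above $a/(4n)$. Each such cycle has at most one $(j+1)$st dispatch, and that dispatch is open. By (i),

$$\mathbb E[M_j-M_{j+1}]\le(1-\pi_1)\,\mathbb EM_j .$$

Hence $\mathbb EM_n\ge\pi_1^n\,\mathbb EM_0$. All but at most $N$ of the cycles counted by $M_n$ are closed, so $M_n\le N+4\,\mathrm{Slack}_T/a$.

At most $nM_0$ dispatches end with a charge in $\mathcal K$. By (ii), the expected number of skips is at most $n\,\mathbb EM_0/\pi_2$. Combining these bounds,

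$$\mathbb E\big[M_0+\#\{\text{skips}\}\big]\le C\big(\mathbb E\,\Xi_T+N\big). \tag{11}$$

**Step 3. Other cycles carry little deficit.** Consider an unmarked cycle with no skip. Its open dispatches come first. During them, one plus the cumulative deficit stays within a single gap of $\mathcal K$, so their total deficit is less than $b$. At most $b/a$ dispatches follow, each with deficit at most $b$. The cycle's total deficit is therefore at most $b(1+b/a)$.

Every cycle has total deficit at most $nb$. Also, the number of cycles is at most $N+\sum_{\text{served}}x+\mathrm{Slack}_T$. Using (11),

$$\mathbb E\sum_{\text{served}}(b-x)\le b(1+b/a)\,\bar x\,\lambda T+C\big(\mathbb E\,\Xi_T+N\big).$$

The left side is at least $(b-\bar x)\lambda T-b\,\mathbb E\,\mathrm{Lost}_T$. By (10), it follows that $\mathbb E\,\Xi_T\ge c\lambda T-CN$. Lemma 1 now shows that the excess is at least $c\lambda$. ∎
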